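\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ent}{\mathsf{e}}
\newcommand{\wid}{\mathsf{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Learning Nonlinear Recursions in Schatten--von Neumann Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
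\maketitle

\begin{abstract}
Reconstruction methods for wave inverse problems apply a measured compact operator repeatedly and process the result between applications. We determine the rate at which such recursions can be learned in infinite dimension. Suppose that the data operators lie in a ball of the Schatten--von Neumann class $S_r$ and the trainable operators in a ball of $S_p$. We prove that every recursion of fixed length with Lipschitz activations is learned by empirical risk minimization from $N$ samples at the rate $N^{-1/\max\{2,p,r\}}$, up to logarithms, and that this exponent is optimal. For recursions with linear steps the optimal rate is $N^{-1/\max\{2,p\}}$, for every finite $r$. One rectifier accounts for the whole difference. For $r\ge2$, learning a single vector $w$ in the model $\Lambda\mapsto\Lambda w$ takes $O(r\eps^{-2})$ samples, while in the model $\Lambda\mapsto\max(\Lambda w,0)$ it takes $\eps^{-r+o(1)}$. For contractive recursions in which the trainable operators choose the next source, we obtain a bound with no logarithms and no dependence on the number of iterations.
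\end{abstract}

\section{Introduction}

Tabaghi, de Hoop and Dokmani\'c \cite{TdHD} proved that a linear operator from a ball of $S_p$ can be learned at the rate $N^{-1/\max\{2,p\}}$. One of their aims lay beyond linear maps. In boundary control \cite{BKLS} and scattering control \cite{CdHKU}, the measurement is itself a Schatten--von Neumann operator, and the medium is recovered by a recursion in that operator. They proposed their theorem as a first step towards a learning theory for these nonlinear inverse maps.

A trainable recursion contains operators of two kinds. The data operator changes from one example to the next, while the weights are common to all examples and have to be fitted. This raises two questions.
\begin{enumerate}
\item Do Schatten bounds on the data and on the weights make such recursions learnable, with a sample size that does not depend on any discretization?
\item Which spectrum determines the sample size: that of the weights, which we choose, or that of the data, which the physics imposes?
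\end{enumerate}

The usual tools for composed classes do not answer the first question. Covering layer by layer fails because the set of possible states is not totally bounded, even on a single example. Peeling off one layer at a time fails because the data operator mixes the coordinates differently in every example. We show that the answer is nevertheless yes, and that composition does not degrade the exponent: it is $\max\{2,p,r\}$ at every fixed length.

The answer to the second question depends on the activations. If all steps are linear, the output is a polynomial in the data operator and $r$ affects only the constant. One rectifier, with a single trainable vector, already forces the exponent $r$. The reason is that a rectifier applied to translated copies of a vector can run the local decoder of an error-correcting code.

\subsection{Related work}

The closest work is that of de Hoop, Lassas and Wong \cite{dHLW}, who modeled boundary control by operator recurrent networks. They work with $n\times n$ matrices, and their generalization bounds depend on $n$. For the linear class of \cite{TdHD}, Raman, Subedi and Tewari \cite{RST} proved online guarantees and lower bounds. We adapt their diagonal example to show that the exponent $p$ is needed. Unrolled algorithms with finite-dimensional vector data are analyzed in \cite{SBR}.

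For networks with vector inputs and Hilbert--Schmidt weights, width-independent bounds appear in \cite{GRS,VSS,MS}. Daniely and Granot \cite{DG} allow a fixed reference matrix in one hidden layer, at a cost logarithmic in the width. In all these models the input enters once, as a vector. We know of no earlier dimension-free rate for recursions in which it acts repeatedly as an operator.

Several ingredients of our proofs are borrowed. Our truncation follows the pattern of bilinear real interpolation \cite{LP}. Controlling a sum of squares through sup-norm entropy is a device of \cite{Rud,SST}, and the sequential covering behind Theorem~\ref{thm:long} is that of \cite{BFT}. The local decoder for Reed--Muller codes is classical \cite{Yek}. Locally decodable codes were connected with the geometry of tensor products in \cite{BNR} and with slow uniform convergence in \cite{BDG}.

\section{Motivation}

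\subsection{Boundary Control and Operator Recurrent Networks}

Let $\Lambda$ map a boundary source to the wave recorded at the boundary. A control method emits a source $h$, records $\Lambda h$, and computes the next source from the two. The trainable version proposed in \cite{dHLW} is
\begin{equation}\label{eq:ornn}
h_\ell=b_\ell+A_\ell h_{\ell-1}+B_\ell\Lambda h_{\ell-1}
+\phi\big(b'_\ell+A'_\ell h_{\ell-1}+B'_\ell\Lambda h_{\ell-1}\big).
\end{equation}
Here $\phi$ is a rectifier, and each coefficient is a fixed operator plus a trainable one. Our results cover \eqref{eq:ornn} on function spaces when the trainable parts lie in a Schatten ball and the fixed parts of $A_\ell,A'_\ell$ are multiplication operators, such as zero, the identity or a cutoff. The fixed parts of $B_\ell,B'_\ell$ may be any bounded operators, such as time reversals and filters.

\subsection{Smoothing Data Operators}

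An operator that gains $\alpha$ derivatives on a compact $d$-dimensional domain has singular values $O(k^{-\alpha/d})$, so it lies in $S_r$ for $r>d/\alpha$. Wave measurements smooth only mildly and need not be Hilbert--Schmidt. The second question above therefore asks whether learning suffers from the dimension of the acquisition surface. Remark~\ref{rmk:sobolev} shows that linear recursions do not, and that rectified ones can.

\section{Problem Statement and Main Result}

Let $H=L^2(\Omega,\mu)$ be real, separable and infinite-dimensional, with $\mu$ $\sigma$-finite; $\ell^2$ is an example. Let $\BB$ be its closed unit ball. Fix $1\le p,r<\infty$. The input $x$ ranges over a measurable space and is typically the data operator itself. All given maps are assumed measurable.

\begin{definition}[Recursion]\label{def:rec}
A recursion of length $L$ starts from a fixed unit vector $h_0=e$. For $1\le\ell\le L$, it obtains the state $h_\ell\in H$ from prescribed earlier states $h_{\ell'},h_{\ell''}$ by a step of one of four types.
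\begin{itemize}
\item[(W)] $h_\ell=W_\ell h_{\ell'}$, where the weight $W_\ell$ is trainable and $\|W_\ell\|_{S_p}\le1$.
\item[(D)] $h_\ell=\Phi_\ell(x,\Lambda_\ell(x)h_{\ell'})$, where $\|\Lambda_\ell(x)\|_{S_r}\le1$, the map $\Phi_\ell(x,\cdot):H\to H$ is $1$-Lipschitz, and $\Phi_\ell(x,0)\in\BB$.
\item[(A)] $h_\ell(\omega)=\phi_\ell(\omega,h_{\ell'}(\omega))$, where $\phi_\ell(\omega,\cdot):\R\to\R$ is $1$-Lipschitz and vanishes at $0$.
\item[(S)] $h_\ell=h_{\ell'}+h_{\ell''}$.
\end{itemize}
Its hypothesis class $\cF$ consists of the maps $x\mapsto h_L$ obtained as the weights vary. The recursion is \emph{linear} if all $\Phi_\ell(x,\cdot)$ and $\phi_\ell(\omega,\cdot)$ are affine.
\end{definition}

A trainable vector $w\in\BB$ is the step $We$. A vector input is a step (D) with $\Lambda_\ell=0$, so the class of \cite{TdHD} is a recursion of length two. Larger norm bounds are obtained by doubling states with (S), and sharing weights only shrinks the class. The maps $\Phi_\ell$ need not act pointwise; they can be projections or proximal maps.

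We observe $N\ge3$ independent pairs $(x_n,y_n)$ from an arbitrary distribution with $y\in\BB$. The loss is $\cL(y,h)=\|y-h\|^2$. With independent uniform signs $\sigma_n$, the Rademacher complexity of a real-valued class $\mathcal A$ is
\[
R_N(\mathcal A)=\E\sup_{f\in\mathcal A}\Big|\frac1N\sum_{n=1}^N\sigma_nf(x_n,y_n)\Big|.
\]
We also consider predicting one number, such as a local average of the wave speed, with the class of readouts $\cF^\circ=\{x\mapsto\ip{u,f(x)}:u\in\BB,\ f\in\cF\}$. Let $\mathcal E_N(\cF)$ be the minimax expected excess risk relative to $\cF^\circ$, for labels in $[-1,1]$ and the absolute loss. Here the learner may output any predictor.

\begin{theorem}[Optimal exponents]\label{thm:main}
Fix $L\ge3$, $p$ and $r$. The suprema of $R_N(\cL\circ\cF)$ and of $\mathcal E_N(\cF)$, over recursions of length at most $L$ and over distributions, are both
\[
N^{-1/\max\{2,p,r\}+o(1)}.
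\]
Over linear recursions, both are $\Theta\big(N^{-1/\max\{2,p\}}\big)$.
\end{theorem}

From now on, $s=\max\{2,p,r\}$ and $\beta=\frac12-\frac1s$. The letter $C$ denotes absolute constants, and a subscript indicates what else a constant may depend on.

\section{Learnability Theorems}

This section gives the quantitative statements behind Theorem~\ref{thm:main} and the lemma on which the upper bound rests. The proofs are in Section~\ref{sec:proofs}.

\subsection{Preliminaries}

We write $\|T\|_{S_p}$ for the $\ell^p$ norm of the nonincreasing singular values $s_k(T)$, and $vu^*$ for the operator $z\mapsto\ip{u,z}v$. The unit balls of $S_p$ and $S_r$ lie in that of $S_s$, where $s_k(T)\le k^{-1/s}$.

A \emph{signal} is a tuple $h=(h(1),\dots,h(N))\in H^N$, such as a state evaluated on the sample. Its \emph{row} at $\omega$ is $h_\omega=(h(n)(\omega))_{n\le N}\in\R^N$. Scalar functions are applied to rows entry by entry. For a Euclidean unit vector $c\in\R^N$, put
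\[
|v|_c^2=\sum_nc_n^2v_n^2\le|v|_\infty^2,\qquad
\|h\|_c^2=\sum_nc_n^2\|h(n)\|^2=\int|h_\omega|_c^2\,d\mu .
\]
Let $\cN(\cV,d,\eps)$ be the least number of closed $d$-balls of radius $\eps$ that cover $\cV$. Their centers can be moved into $\cV$ by doubling the radius. Define
\[
\ent(\cV,d)=\sup_{\eps>0}\eps\sqrt{\log\cN(\cV,d,\eps)} .
\]
The diameter of $\cV$ is at most $3\ent(\cV,d)$. For a Minkowski sum of $q$ sets, $\ent$ is at most $q^{3/2}$ times its largest value on a summand. We write $\ent_\infty$ when $d$ is the sup norm on $\R^N$. We write $\ent_2$ for the supremum over $c$ when $d$ is $|\cdot|_c$ or $\|\cdot\|_c$.

With $g$ a standard Gaussian vector in $\R^N$, the \emph{width} of $\cG\subset\R^N$ is
\[
\wid(\cG)=\sup_c\ \E\sup_{v\in\cG}\Big|\sum_nc_ng_nv_n\Big| .
\]
It is subadditive under Minkowski sums and is unchanged by taking the absolutely convex hull. The Rademacher average $\E\sup_{v\in\cG}|N^{-1}\sum_n\sigma_nv_n|$ is at most $2\wid(\cG)/\sqrt N$. The following facts are standard.

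\begin{lemma}\label{lem:std}
\begin{enumerate}
\item[(i)] A centered Gaussian process $(X_v)_{v\in\cV}$ with canonical metric $d$ satisfies $\ent(\cV,d)\le C\,\E\sup_vX_v$.
\item[(ii)] If $v^0\in\cV\subset\R^N$ and $\ent(\cV,|\cdot|_c)\le\Delta$, then for $\lambda\ge0$,
\[
\Pr\Big(\sup_{v\in\cV}\Big|\sum_nc_ng_n(v_n-v^0_n)\Big|>C\Delta(\log N+\lambda)\Big)\le \exp(-\lambda^2).
\]
\item[(iii)] If $\cG\subset\R^N$ and $\wid(\cG)\le\Gamma$, then $\cG\subset[-2\Gamma,2\Gamma]^N$ and $\ent_\infty(\cG)\le C\Gamma\log N$.
\end{enumerate}
\end{lemma}

\subsection{Rademacher Complexity of Recursions}

\begin{theorem}[Nonlinear recursions]\label{thm:upper}
For every recursion of length $L$ and every distribution,
\[
R_N(\cL\circ\cF)+R_N(\cF^\circ)\le C_L(\log N)^{CL}\,N^{-1/s}.
\]
\end{theorem}

Since $\|h_\ell\|\le2^\ell$, the loss is bounded. Symmetrization and McDiarmid's inequality, used as in \cite{TdHD}, give the following guarantee.

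\begin{corollary}[Learnability]\label{cor:erm}
With probability at least $1-\delta$, every $\hat f\in\cF$ that minimizes the empirical risk to within $1/N$ satisfies
\[
\E\cL(y,\hat f(x))\le\inf_{f\in\cF}\E\cL(y,f(x))
+C_L(\log N)^{CL}N^{-1/s}+C_L\sqrt{\frac{\log(1/\delta)}N}.
\]
\end{corollary}

When the steps are linear, $r$ leaves the exponent.

\begin{theorem}[Linear recursions]\label{thm:linear}
Let $p,r\ge2$, $k\ge1$, and $\|\Lambda_j(x)\|_{S_r}\le1$ for $j\le k$. The class of monomials
\begin{equation}\label{eq:mono}
x\mapsto\ip{u,\Lambda_k(x)W_{k-1}\Lambda_{k-1}(x)\cdots W_1\Lambda_1(x)v},
\qquad u,v\in\BB,\quad\|W_j\|_{S_p}\le1,
\end{equation}
has Rademacher complexity at most $(r/N)^{1/p}$, for every degree $k$. For a linear recursion of length $L$, both $R_N(\cL\circ\cF)$ and $R_N(\cF^\circ)$ are at most $4^{L+1}(r/N)^{1/p}$.
\end{theorem}

In particular, a Neumann-type series of such monomials with fixed coefficients $a_k$ has complexity at most $(r/N)^{1/p}\sum_k|a_k|$.

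Let $\rho(t)=\max(t,0)$, acting pointwise. Say that a class $\cF$ \emph{shatters} $x_1,\dots,x_n$ with margin $\gamma$ if there is a unit vector $u$ such that, for each $\sigma\in\{\pm1\}^n$, some $f\in\cF$ has $\ip{u,f(x_i)}=\gamma\sigma_i$ for all $i$.

\begin{theorem}[One rectifier]\label{thm:lower}
Let $\mathcal R=\{\Lambda\mapsto\rho(\Lambda w):w\in\BB\}$, with inputs in the unit ball of $S_r$. For all large $n$, this class shatters $n$ inputs of operator norm at most $n^{-1/r}$ with margin
\[
\gamma\ge n^{-1/r}\exp\big(-C\sqrt{\log n\,\log\log n}\big).
\]
Under the loss $\cL$, every learner that returns a member of $\mathcal R$ has worst-case expected excess risk at least $N^{-1/r-o(1)}$.
\end{theorem}

Thus $r$ cannot be removed from the exponent in Corollary~\ref{cor:erm}, even for weights of rank one.

\begin{remark}\label{rmk:sobolev}
Let $H=L^2(\mathbb T^d)$, and let the inputs be the operators of norm at most one from $L^2$ to the Sobolev space of order $\alpha$, where $0<\alpha\le d/2$. Then $\mathcal E_N$ is $O(N^{-1/2})$ for the class $\Lambda\mapsto\Lambda w$ and $N^{-\alpha/d+o(1)}$ for the class $\Lambda\mapsto\rho(\Lambda w)$.

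The upper bounds follow from Theorems~\ref{thm:upper} and~\ref{thm:linear} with $r>d/\alpha$. For the lower bound take $r=d/\alpha$. The operators built in Section~\ref{sec:code} have norm at most $m^{-1/r}$, and their range can be placed in the span of any $m$ nonnegative unit functions with disjoint supports. Choose translates of a smooth bump of width proportional to $m^{-1/d}$. On their span the Sobolev norm is at most $C_{d,\alpha}m^{\alpha/d}$ times the $L^2$ norm, so a constant multiple of each operator is an admissible input.
\end{remark}

\begin{remark}
Definition~\ref{def:rec} allows a general Lipschitz map only after a data operator. Some such restriction is necessary. Magen and Shamir \cite{MS} show that the maps $x\mapsto\Phi(W_0x+Wx)$, with suitable $1$-Lipschitz $\Phi$, $\|W_0\|\le1$ and $\|W\|_{S_2}\le1$, shatter arbitrarily many points at a constant margin.
\end{remark}

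The proof of Theorem~\ref{thm:upper} tracks two kinds of information. Outputs of data steps can be covered as whole signals. Outputs of weight steps cannot, but each of their rows is a multiple of a vector from one small set. Activations and sums mix the two kinds, and the next definition describes the result.

Let $\cU_J$ be the set of functions $\psi:\R^J\times\R^J\to\R$ that can be computed from the $2J$ variables in at most $J$ operations. An operation either adds two available values or applies to one of them a $1$-Lipschitz function vanishing at $0$. Every $\psi\in\cU_J$ vanishes at $0$ and is $2^J$-Lipschitz in the sup norm. Moreover,
\begin{equation}\label{eq:scale}
\psi\in\cU_J,\ \lambda>0\quad\Longrightarrow\quad\lambda^{-1}\psi(\lambda\,\cdot)\in\cU_J .
\end{equation}

\begin{definition}[Block]\label{def:block}
Fix a measurable family $(\psi_\omega)$ in $\cU_J$, sets of signals $\cK^1,\dots,\cK^J\subset\BB^N$ with $\ent_2(\cK^j)\le\Gamma$, and an absolutely convex set $\cG\subset\R^N$ with $\wid(\cG)\le\Gamma$. Consider the signals with rows
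\[
h_\omega=\psi_\omega(k^1_\omega,\dots,k^J_\omega,f^1_\omega,\dots,f^J_\omega),
\qquad k^j\in\cK^j,\quad f^j\in\BB^N,
\]
where $f^j_\omega\in\tau(\omega)\cG$ for all $j$ and almost all $\omega$, for some $\tau\ge0$ with $\int\tau^2d\mu\le1$. Any set of such signals is called a $\Gamma$-\emph{block}.
\end{definition}

The function $\tau$ varies with the signal, so a block need not be totally bounded. We write $a\lesssim b$ for $a\le C_J(\log N)^Cb$.

\begin{lemma}\label{lem:block}
Let $\cH$ be a $\Gamma$-block with $1\le\Gamma\le\sqrt N$. Let $\Lambda_1,\dots,\Lambda_N$ have finite rank and $\|\Lambda_n\|_{S_2}\le1$. Then
\begin{enumerate}
\item[(a)] $\ent_2\big(\{(\Lambda_nh(n))_n:h\in\cH\}\big)\lesssim\Gamma$;
\item[(b)] $\wid\big(\{(\|h(n)\|^2)_n:h\in\cH\}\big)\lesssim\Gamma$;
\item[(c)] $\wid\big(\{(\ip{u,h(n)})_n:h\in\cH,\ u\in\BB\}\big)\lesssim\Gamma$.
\end{enumerate}
\end{lemma}

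Parts (a) and (c) supply the two kinds of information needed for the next block, and part (b) controls the loss. All three bounds are linear in $\Gamma$, which is why the exponent does not grow with the length.

\section{Long Recursions}

The factor in Theorem~\ref{thm:upper} grows quickly with $L$, whereas control methods may need many iterations. A stronger bound holds when the trainable operator prepares the source that is sent into the medium. Starting from a given $h_0(x)\in\BB$, let
\begin{equation}\label{eq:long}
h_\ell=\Phi_\ell\big(x,h_{\ell-1},\Lambda_\ell(x)W_\ell h_{\ell-1}\big),
\qquad\|W_\ell\|_{S_p}\le1,\quad\|\Lambda_\ell(x)\|_{S_r}\le1 .
\end{equation}
Here $\Phi_\ell(x,\cdot,\cdot):\BB\times\BB\to\BB$ is any map that is $1$-Lipschitz in its last argument.

\begin{theorem}[Long recursions]\label{thm:long}
Let $s>2$ and $0<\kappa\le1$. Suppose that each update $h_{\ell-1}\mapsto h_\ell$ in \eqref{eq:long} is $\kappa$-Lipschitz, for all inputs and all admissible weights. Then the class $\cF$ of maps $x\mapsto h_L$ satisfies
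\[
R_N(\cL\circ\cF)\le C_s\,D^{1+1/s}N^{-1/s},\qquad D=\min\Big\{L,\frac2{1-\kappa}\Big\}.
\]
\end{theorem}

If $\kappa<1$ and all updates coincide, the iterates converge uniformly, so the bound also holds for the class of fixed points. The exponent is again optimal, since the classes $\rho(\Lambda We)$ and $\Lambda W\Lambda e$ used in our lower bounds have the form \eqref{eq:long}.

\section{Proofs of Formal Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix the sample and regard $(x,y)$ as the input. Append a step (D) with output $-y$ and a step (S), so that $h_{L+2}=h_L-y$. Put $J=L+3$ and $t_*=\lfloor\log_2N\rfloor$.

\paragraph{Truncation.}
For $\|T\|_{S_s}\le1$, let $T^{(m)}$ be the part of a singular value decomposition of $T$ with indices $2^m\le k<2^{m+1}$. Then
\begin{equation}\label{eq:dyadic}
\|T^{(m)}\|\le2^{-m/s},\qquad\|T^{(m)}\|_{S_2}\le2^{\beta m},\qquad
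\Big\|T-\sum_{m=0}^tT^{(m)}\Big\|\le2^{-t/s}.
\end{equation}
For $0\le t\le t_*$ define truncated states, starting from $h_0^t=e$. In steps (W) and (D), respectively, set
\[
h_\ell^t=\sum_{m=0}^tW_\ell^{(m)}h_{\ell'}^{t-m},\qquad
h_\ell^t=\Phi_\ell\Big(x,\sum_{m=0}^t\Lambda_\ell(x)^{(m)}h_{\ell'}^{t-m}\Big).
\]
Steps (A) and (S) are applied unchanged to the states with superscript $t$. Thus a weak part of an operator is applied only to a coarse approximation of its argument.

In steps (W) and (D), \eqref{eq:dyadic} gives
\[
\|h_\ell-h_\ell^t\|\le2^{-t/s}\|h_{\ell'}\|+\sum_{m=0}^t2^{-m/s}\|h_{\ell'}-h_{\ell'}^{t-m}\|.
\]
The other steps at most double the error. Since $\|h_\ell\|\le2^\ell$, induction shows that at every sample point
\begin{equation}\label{eq:trunc}
\|h_\ell-h_\ell^t\|\le(C\log N)^\ell\,2^{-t/s},\qquad\|h_\ell^t\|\le(C\log N)^\ell .
\end{equation}

\paragraph{Truncated states form blocks.}
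Let $\cH_\ell^t$ be the set of signals $h_\ell^t$ as the weights vary. We claim that, for $K=C_J(\log N)^C$ with large enough constants,
\begin{equation}\label{eq:claim}
K^{-\ell}\,\cH_\ell^t\ \text{ is a $2^{\beta t}$-block for all $\ell\le L+2$ and $t\le t_*$.}
\end{equation}
Note that $1\le2^{\beta t}\le\sqrt N$. For $\ell=0$ the set is a single signal in $\BB^N$, and the claim holds. Assume it for all indices below $\ell$, and fix $t$.

Unfold the steps (A) and (S) leading to $h_\ell^t$. This expresses its row at $\omega$ as a function $\psi_\omega\in\cU_J$, independent of the weights, of the rows of states $h_j^t$ with $j\le\ell$. Each of these states is initial, of type (D), or of type (W). The first two kinds will be the arguments $k$ in Definition~\ref{def:block}, and the third the arguments $f$. Unused arguments are set to zero.

Suppose step $j$ has type (D), with parent $j'<\ell$. By \eqref{eq:dyadic}, the induction hypothesis and Lemma~\ref{lem:block}(a), the signals $(\Lambda_j(x_n)^{(m)}h_{j'}^{t-m}(n))_n$ form a set with
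\[
\ent_2\lesssim2^{\beta m}\cdot K^{\ell-1}2^{\beta(t-m)}=K^{\ell-1}2^{\beta t}.
\]
Summing $t+1$ such sets and applying the $1$-Lipschitz maps $\Phi_j(x_n,\cdot)$ gives $\ent_2(\cH_j^t)\lesssim K^{\ell-1}2^{\beta t}$.

For $i<\ell$, let $\cG_i^t$ be the absolutely convex hull of the vectors $(\ip{u,h(n)})_n$ with $u\in\BB$ and $h\in\cH_i^t$. By Lemma~\ref{lem:block}(c), the Minkowski sum
\[
\cG=\sum_{i<\ell}\sum_{m=0}^t2^{\beta m}\cG_i^{t-m}
\qquad\text{satisfies}\qquad\wid(\cG)\lesssim K^{\ell-1}2^{\beta t}.
\]
Suppose step $j\le\ell$ has type (W). The finite-rank operator $W_j^{(m)}$ has a kernel:
\[
(W_j^{(m)}z)(\omega)=\ip{w^{j,m}_\omega,z},\qquad\int\|w^{j,m}_\omega\|^2d\mu\le2^{2\beta m}.
\]
Put $\tau(\omega)^2=\sum_{j,m}2^{-2\beta m}\|w_\omega^{j,m}\|^2$, summing over these steps and over $m\le t$. Then $\int\tau^2d\mu\le J(t_*+1)$, and the row of each such $h_j^t$ at $\omega$ lies in $\tau(\omega)\cG$.

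Now divide $\tau$ by $\sqrt{J(t_*+1)}$ and multiply $\cG$ by the same number. Then divide $\cG$ and all signals by $K^\ell$, adjusting $\psi_\omega$ by \eqref{eq:scale}. The factors hidden in $\lesssim$ above do not depend on $K$. If $K$ exceeds them and the factor $C\log N$ in \eqref{eq:trunc}, every condition of Definition~\ref{def:block} holds with $\Gamma=2^{\beta t}$. This proves \eqref{eq:claim}.

\paragraph{Choice of the truncation level.}
Take $t=t_*$. Apply Lemma~\ref{lem:block}(b) to $K^{-L-2}\cH_{L+2}^t$ and Lemma~\ref{lem:block}(c) to $K^{-L}\cH_L^t$. Together with \eqref{eq:trunc}, this bounds both Rademacher averages by
\[
C_L(\log N)^{CL}\big(2^{\beta t_*}N^{-1/2}+2^{-t_*/s}\big)\le 3C_L(\log N)^{CL}N^{-1/s}.
\]
The bound holds for every sample, so the theorem follows.\qed

\subsection{Proofs of Lemmas~\ref{lem:std} and~\ref{lem:block}}

\begin{proof}[Proof of Lemma~\ref{lem:std}]
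Part (i) is Sudakov's minoration \cite{LT}. For (ii), stop Dudley's chaining at the scale $\Delta/\sqrt N$ and bound the remainder by Cauchy--Schwarz. The expected supremum is at most $C\Delta+C\int_{\Delta/\sqrt N}^{3\Delta}\Delta\,d\eps/\eps\le C\Delta\log N$. All standard deviations are at most $3\Delta$, so Gaussian concentration \cite{LT} gives the tail.

For (iii), let $\Gamma=1$. Taking $c$ to be a coordinate vector gives $\cG\subset[-2,2]^N$. If $\cG$ fat-shatters $d$ coordinates at scale $\delta$, taking $c$ constant on them gives $\delta\sqrt{2d/\pi}\le1$. The theorem of Alon et al.\ \cite{ABCH}, see also \cite[Theorem 12.8]{AB}, implies that a subset of $[-2,2]^N$ with fat-shattering dimension $d$ at scale $\eps/4$ has
\[
\log\cN(\cG,|\cdot|_\infty,\eps)\le C(1+d)\log^2(CN/\eps),\qquad 0<\eps\le2 .
\]
This settles $N^{-1/2}\le\eps\le2$. For smaller $\eps$, a grid gives the bound $N\log(C/\eps)\le C\eps^{-2}\log N$. For larger $\eps$, one ball suffices.
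\end{proof}

We need a localized form of (ii) for squares. For fixed $c$, put $X(v)=\sum_nc_ng_nv_n^2$.

\begin{lemma}\label{lem:square}
Let $v^0\in\cV\subset\R^N$ and $\ent_\infty(\cV)\le\Delta$, with $\Delta>0$. There is a random variable $Y\ge0$ with $\E Y\le N^{-10}$ such that, for all $v\in\cV$,
\[
|X(v)-X(v^0)|\le(C\log N+Y)\,\Delta\,\big(|v|_c+|v^0|_c+\Delta/N\big).
\]
\end{lemma}

\begin{proof}
Call the last factor $d(v)$, and put $d_0=|v^0|_c+\Delta/N$. The diameter bound gives $d_0\le d(v)\le4Nd_0$. For $0\le i\le\lceil\log_2 4N\rceil$, let $\cV_i=\{v^0\}\cup\{v\in\cV:d(v)\le2^id_0\}$. On $\cV_i$ we have $|v^2-\tilde v^2|_c\le2^{i+1}d_0|v-\tilde v|_\infty$. By Lemma~\ref{lem:std}(ii), the variable
\[
Z_i=\sup_{v\in\cV_i}\frac{|X(v)-X(v^0)|}{2^id_0\Delta}
\]
exceeds $C(\log N+\lambda)$ with probability at most $\exp(-\lambda^2)$. The supremum $Z$ of $|X(v)-X(v^0)|/(\Delta d(v))$ over $\cV$ is at most $2\max_iZ_i$. Take $Y=(Z-C'\log N)_+$ with $C'$ large, and integrate the union bound.
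\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
In this proof $C$ may depend on $J$, except in exponents. We may assume that $\cH$ contains all the signals described in Definition~\ref{def:block}. They satisfy $\|h(n)\|\le C$.

\emph{Reduction to fixed $k$.} For fixed $f$, both $(\Lambda_nh(n))_n$ and $(\|h(n)\|^2)_n$ are $C$-Lipschitz functions of $k=(k^1,\dots,k^J)$ in the $c$-seminorms. The set of all $k$ contains an $\eps$-net of log-cardinality at most $C\Gamma^2/\eps^2$. It therefore suffices to prove $\ent_2\lesssim\Gamma$ for the sets in (a) and (b) with $k$ fixed. In (b), Lemma~\ref{lem:std}(ii) and the bound $\|h(n)\|\le C$ then convert $\ent_2\lesssim\Gamma$ into $\wid\lesssim\Gamma$.

Fix $k$ and $c$. Put $h^0_\omega=\psi_\omega(k_\omega,0)$ and, for $\theta\ge0$,
\[
\cV_\omega(\theta)=\{\psi_\omega(k_\omega,v):v\in(\theta\cG)^J\},\qquad
\cV_*=\{\psi(0,v):\psi\in\cU_J,\ v\in\cG^J\}.
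\]
The sets $\cV_\omega(\theta)$ increase with $\theta$ and contain $h^0_\omega$, and $h_\omega\in\cV_\omega(\tau(\omega))$. Suprema over them can be taken over a countable dense subset of $\cG^J$, so they are jointly measurable in $\omega$ and the Gaussian variables.

There is an $M$ with $\Gamma\le M\lesssim\Gamma$ such that
\begin{equation}\label{eq:M}
\ent_\infty(\cV_\omega(\theta))\le M\theta,\qquad\ent_\infty(\cV_*)\le M .
\end{equation}
The first bound follows from Lemma~\ref{lem:std}(iii). For the second we must also cover $\psi$. There are at most $C$ ways to arrange its operations, and all intermediate values lie in $[-C\Gamma,C\Gamma]$. The $1$-Lipschitz functions on this interval that vanish at $0$ have a uniform $\eps$-net of log-cardinality at most $C\Gamma/\eps$. Covering $\psi$ thus adds at most $C\Gamma^2/\eps^2$ to the entropy when $\eps\le C\Gamma$. For larger $\eps$, one ball covers $\cV_*$.

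\emph{Part (a).} Write $\Lambda_n=\sum_iu_{n,i}\lambda_{n,i}^*$, with $(u_{n,i})_i$ orthonormal and $\sum_i\|\lambda_{n,i}\|^2\le1$. Put $\xi_n=\sum_ig_{n,i}\lambda_{n,i}$, with independent standard Gaussians $g_{n,i}$. The process
\[
G_h=\sum_nc_n\ip{\xi_n,h(n)-h^0(n)}
\]
has as its canonical metric the $\|\cdot\|_c$-distance between the signals $(\Lambda_nh(n))_n$. By Lemma~\ref{lem:std}(i), it suffices to show $\E\sup_hG_h\lesssim\Gamma$.

For fixed $\omega$, the variables $c_n\xi_n(\omega)$ are independent centered Gaussians. Let $b(\omega)^2$ be the sum of their variances, so that $\int b^2d\mu\le1$. Define
\[
Z_\omega(\theta)=\sup_{v\in\cV_\omega(\theta)}\Big|\sum_nc_n\xi_n(\omega)(v-h^0_\omega)_n\Big|.
\]
It vanishes if $b(\omega)=0$. By \eqref{eq:M} and Lemma~\ref{lem:std}(ii), $(\E Z_\omega(\theta)^3)^{1/3}\le M'\theta b(\omega)$, where $M'=CM\log N$. Write $b=b(\omega)$. Considering separately $\theta\le b$ and $2^{j-1}b<\theta\le2^jb$, we get for all $\theta\ge0$
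\[
Z_\omega(\theta)\le M'\theta^2+U_\omega,\qquad
U_\omega=Z_\omega(b)+\sum_{j\ge1}\big(Z_\omega(2^jb)-4^{j-1}M'b^2\big)_+ .
\]
The inequality $(z-a)_+\le z^3/a^2$ gives $\E U_\omega\le M'b^2(1+16\sum_{j\ge1}2^{-j})=17M'b^2$. Hence
\[
G_h\le\int Z_\omega(\tau(\omega))\,d\mu\le M'+\int U_\omega\,d\mu .
\]
The right side does not depend on $h$ and has expectation at most $18M'\lesssim\Gamma$.

\emph{Part (b).} Since $\sum_nc_ng_n\|h(n)\|^2=\int X(h_\omega)\,d\mu$, by Lemma~\ref{lem:std}(i) it suffices to show
\begin{equation}\label{eq:goal}
\E\sup_h\int|X(h_\omega)-X(h^0_\omega)|\,d\mu\lesssim\Gamma .
\end{equation}
Let $a(\omega)=\max_j|k^j_\omega|_\infty$, so that $\int a^2d\mu\le JN$. Let $T=2^{j_0}$ satisfy $N^3\le T<2N^3$. Given $h$ and its function $\tau$, we split $\Omega$ in two. We will use $M^2/N\lesssim1$.

Suppose first that $\tau>Ta$ at $\omega$. Here the offset $k_\omega$ is negligible, and the single set $\cV_*$ serves for all such $\omega$. By \eqref{eq:scale}, $v=\psi_\omega(0,f_\omega)/\tau$ lies in $\cV_*$. Also $|v|_\infty\le CM$, and both $|h_\omega-\tau v|_\infty$ and $|h^0_\omega|_\infty$ are at most $C\tau/T$. Apply Lemma~\ref{lem:square} to $\cV_*$ with $v^0=0$ and $\Delta=M$, and call the resulting variable $Y_*$. With $|g|$ the Euclidean norm of $g$,
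\begin{align*}
|X(h_\omega)-X(h^0_\omega)|
&\le\tau^2|X(v)|+C|g|M\tau^2/T\\
&\le(C\log N+Y_*)\,M\tau\big(|h_\omega|_c+CM\tau/N\big)+C|g|M\tau^2/T .
\end{align*}
By Cauchy--Schwarz, $\int\tau|h_\omega|_c\,d\mu\le\|h\|_c\le C$. So this part of the integral is $\lesssim\Gamma(1+Y_*+|g|/T)$, uniformly in $h$, and the expectation of that bound is $\lesssim\Gamma$.

Suppose next that $\tau\le Ta$ at $\omega$. If $a=0$, then $h_\omega=h^0_\omega$. Otherwise, for each integer $|j|\le j_0$, apply Lemma~\ref{lem:square} to $\cV_\omega(2^ja)$ with $v^0=h^0_\omega$ and $\Delta=M2^ja$. Call the resulting variable $Y_{\omega,j}$; it does not depend on $h$. Let $\theta=\theta(\omega)$ be the smallest of the numbers $2^ja$ that is at least $\tau$. Then $\theta\le2\tau+a/T$, $\theta\le Ta$, and $|h_\omega|_\infty+|h^0_\omega|_\infty\le CMTa$. Therefore
\[
|X(h_\omega)-X(h^0_\omega)|
\le CM\theta\big(|h_\omega|_c+|h^0_\omega|_c+M\theta/N\big)\log N
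+CM^2T^2a^2\sum_{|j|\le j_0}Y_{\omega,j}.
\]
On this part of $\Omega$ we have $\int\theta^2d\mu\le C$, so the first term integrates to $\lesssim\Gamma$ by Cauchy--Schwarz. The second term does not depend on $h$, and its expected integral over $\{a>0\}$ is $\lesssim N\cdot N^6\cdot N\cdot N^{-10}\le1$. This proves \eqref{eq:goal}.

\emph{Part (c).} Regard $u\in\BB$ as a constant signal, with rows $u(\omega)\mathbf 1$. The signals $(h+u)/4$ form a $\Gamma$-block with $J+1$ in place of $J$: use the set $\frac12(\cG+[-1,1]\mathbf 1)$ and the function $\frac12(\tau+|u|)$. Now apply (b) and the identity $4\ip{u,h}=\|h+u\|^2-\|h-u\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

In an orthonormal basis, the monomial \eqref{eq:mono} is
\[
\sum u[a_k]\,\Lambda_k[a_k,b_k]\,W_{k-1}[b_k,a_{k-1}]\cdots W_1[b_2,a_1]\,\Lambda_1[a_1,b_1]\,v[b_1].
\]
Put $W_0=v$ and $W_k=u$. Each $\Lambda_j$ shares one index with an even-numbered weight and the other with an odd-numbered weight. For Hilbert--Schmidt weights, the monomial therefore equals
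\[
\Big\langle\bigotimes_{j\text{ even}}W_j,\ \Theta(x)\bigotimes_{j\text{ odd}}W_j\Big\rangle,
\qquad\Theta(x)=\Lambda_1(x)^*\otimes\Lambda_2(x)\otimes\Lambda_3(x)^*\otimes\cdots,
\]
where both products of weights are read as vectors in $H^{\otimes k}$. Schatten norms are multiplicative under tensor products, so $\|\Theta(x)\|_{S_r}\le1$.

Let $Z=\|\sum_n\sigma_n\Theta(x_n)\|_{S_r}$. For $r\ge2$, the inequality of Ball, Carlen and Lieb \cite{BCL} gives
\[
\tfrac12\big(\|A+B\|_{S_r}^2+\|A-B\|_{S_r}^2\big)\le\|A\|_{S_r}^2+(r-1)\|B\|_{S_r}^2 .
\]
Applying it $N$ times yields $\E Z^2\le rN$.

Consider the sum of the monomial over the sample, with signs $\sigma_n$, extended multilinearly to complex weights. Its modulus is at most $Z$ if all weights lie in the unit ball of $S_2$. It is at most $N$ if they are contractions. Given finite-rank weights in the unit ball of $S_p$, with polar decompositions $W_j=U_j|W_j|$, substitute $U_j|W_j|^{p\zeta/2}$ for $W_j$. The sum becomes a bounded analytic function on $0\le\operatorname{Re}\zeta\le1$. By the three lines theorem, its modulus at $\zeta=2/p$ is at most $N^{1-2/p}Z^{2/p}$. Finite-rank weights are dense, so by Jensen's inequality the Rademacher complexity is at most $N^{-2/p}(rN)^{1/p}=(r/N)^{1/p}$.

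In a linear recursion, write each input-dependent vector $b\in\BB$, including $y$, as the rank-one data operator $be^*$ applied to $e$. Then $h_L$ is a sum of at most $2^L$ products of weights, data operators and fixed contractions, applied to $e$. The linear part of each $\Phi_\ell$ is included in its data operator. So $\|h_L-y\|^2$ and $\ip{u,h_L}$ are sums of at most $4^{L+1}$ scalar products.

In each of them, absorb the fixed contractions into neighboring factors, merge adjacent factors of the same kind, and absorb weights at the two ends into $u$ and $v$. Letting repeated weights vary independently enlarges the class. What remains is a class \eqref{eq:mono}, or a class of constants in $[-1,1]$, whose complexity is at most $N^{-1/2}$. Subadditivity of $R_N$ finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:code}

\paragraph{The code.}
Let $k=\lceil\sqrt{\log n/\log\log n}\,\rceil$ and $a=\lceil n^{1/k}\rceil$. Let $Q$ be the power of two with $ka<Q\le2ka$, let $\FF$ be the field with $Q$ elements, and put $m=Q^{k+1}$. Then
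\begin{equation}\label{eq:sizes}
Q\le4kn^{1/k},\qquad n\le m\le Q(4k)^kn .
\end{equation}
Choose $A\subset\FF$ with $|A|=a$, and $I\subset A^k$ with $|I|=n$. Let $\chi:\FF\to\{\pm1\}$ be a nontrivial additive character. Given $\sigma\in\{\pm1\}^I$, interpolation on $A^k$ provides a polynomial $P$, of degree less than $a$ in each variable, with $\chi(P(i))=\sigma_i$ for $i\in I$.

For $z\in\FF^k$, the polynomial $t\mapsto P(i+tz)$ has degree at most $k(a-1)\le Q-2$. Since $\sum_{t\in\FF}t^j=0$ for $0\le j\le Q-2$, its values sum to zero. Hence
\begin{equation}\label{eq:decode}
\prod_{t\ne0}\chi\big(P(i+tz)\big)=\sigma_i\qquad\text{for all }i\in I,\ z\in\FF^k .
\end{equation}

Identify $\R^m$ with the span of $m$ nonnegative unit functions in $H$ with disjoint supports. This identification commutes with $\rho$. Operators on $\R^m$ are extended by zero on the orthogonal complement. Index the coordinates by $\FF\times\FF^k$, and define the unit vector
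\[
w_\sigma(0,z)=m^{-1/2},\qquad w_\sigma(t,z)=m^{-1/2}\chi(P(tz))\quad(t\ne0).
\]

\paragraph{The data operators.}
For $i\in I$, let $\Pi_i$ be the permutation matrix that fixes the channel $t=0$ and translates the others:
\[
(\Pi_iw)(t,z)=w(t,z+t^{-1}i)\qquad(t\ne0).
\]
For fixed $z$, the vector $\eta=\sqrt m\,(\Pi_iw_\sigma)(\cdot,z)$ has entries $\eta_0=1$ and $\eta_t=\chi(P(i+tz))$. The number of its negative entries is $\nu=\frac12\sum_{t\ne0}(\eta_0-\eta_t)$. By \eqref{eq:decode}, $(-1)^\nu=\sigma_i$.

Let $B$ be the $Q\times Q$ matrix defined by
\[
(B\eta)_j=\tfrac12\sum_{t\ne0}(\eta_0-\eta_t)+(1-j)\eta_0,\qquad0\le j<Q .
\]
On the vector above, $(B\eta)_j=\nu+1-j$. The entries of $B$ have modulus at most $Q$, so $\|B\|\le Q^2$. Set
\[
\Lambda_i=m^{-1/r}Q^{-2}\,(B\otimes\mathrm{Id})\,\Pi_i .
\]
This operator does not depend on $\sigma$. It has rank at most $m$ and norm at most $m^{-1/r}\le n^{-1/r}$, so $\|\Lambda_i\|_{S_r}\le1$.

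\paragraph{The readout.}
Let $\alpha_0=1$, $\alpha_1=-3$, and $\alpha_j=4(-1)^j$ for $2\le j<Q$. The Euclidean norm of this vector satisfies $|\alpha|\le4\sqrt Q$. Comparing successive differences shows that
\[
\sum_{j=0}^{Q-1}\alpha_j\,\rho(\nu+1-j)=(-1)^\nu\qquad\text{for }\nu=0,\dots,Q-1 .
\]
Take the unit vector $u(j,z)=\alpha_j|\alpha|^{-1}Q^{-k/2}$. Summing first over $j$ and then over the $Q^k$ values of $z$, we find
\[
\ip{u,\rho(\Lambda_iw_\sigma)}=\gamma\sigma_i,\qquad
\gamma=\frac{m^{-1/r}}{Q^{5/2}|\alpha|}\ge\frac{m^{-1/r}}{4Q^3}\ge\frac{n^{-1/r}}{4Q^4(4k)^k}.
\]
By \eqref{eq:sizes} and the choice of $k$, the logarithm of the last denominator is at most $C\sqrt{\log n\log\log n}$. This proves the first assertion.

\paragraph{Squared loss.}
Fix $\delta>0$ and take $n=\lceil N^{1+\delta}\rceil$. Draw $\sigma$ uniformly, and let the examples be $(\Lambda_i,\sigma_iu)$ with $i$ uniform in $I$. Every member of $\mathcal R$ has outputs of norm at most $n^{-1/r}$ on these inputs. So $w_\sigma$ has risk at most $1-2\gamma+n^{-2/r}$.

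The signs at unobserved indices are independent of the learner's output. If that output lies in $\mathcal R$, its expected risk is therefore at least $1-2n^{-1/r}N/n$. The difference between the two bounds is at least $\gamma$ for large $N$, because $\gamma=n^{-1/r-o(1)}$. Since $\delta$ is arbitrary, the second assertion follows.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Symmetrization and the contraction principle \cite{LT} give $\mathcal E_N(\cF)\le C\sup R_N(\cF^\circ)$, where the supremum is over distributions. The upper bounds now follow from Theorem~\ref{thm:upper}, and from Theorem~\ref{thm:linear} with $p,r$ replaced by $\max\{2,p\},\max\{2,r\}$.

For the lower bounds, suppose that $\cF$ shatters $n=2N$ inputs with margin $\gamma\le1$, and let $x$ be uniform on them. With labels $\gamma\sigma_i$ and uniform $\sigma$, the best readout has zero risk. Any predictor loses at least $\gamma$ on average at each unobserved input. Thus $\mathcal E_N(\cF)\ge\gamma/2$.

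On average at least half of the sample points occur only once, so the class $\{\ip{u,f}:f\in\cF\}$ has Rademacher complexity at least $\gamma/2$. Since $\cL(-u,f)-\cL(u,f)=4\ip{u,f}$, one of the two constant labels $y=\pm u$ gives $R_N(\cL\circ\cF)\ge\gamma$.

It remains to exhibit the margins. Theorem~\ref{thm:lower} gives $n^{-1/r-o(1)}$ for the recursion $\rho(\Lambda We)$, of length three. Next let $e,e_1,\dots,e_n$ be orthonormal, and take $u=e$ and $\Lambda_i=\frac12(e_ie^*+ee_i^*)$, which has trace norm one. The linear recursion $\Lambda W\Lambda e$, with $W=n^{-1/p}\sum_i\sigma_ie_ie_i^*$, has margin $n^{-1/p}/4$. The linear recursion $\Lambda We$, with $W=n^{-1/2}\sum_i\sigma_ie_ie^*$, has margin $n^{-1/2}/2$.\qed

\subsection{Proof of Theorem~\ref{thm:long}}

Take $c_n=N^{-1/2}$ throughout.

\begin{lemma}\label{lem:factor}
Let $z_n\in\BB$ and $\|\Lambda_n\|_{S_s}\le1$. The set $\cV$ of signals $(\Lambda_nWz_n)_n$ with $\|W\|_{S_s}\le1$ satisfies $\log\cN(\cV,\|\cdot\|_c,\eps)\le2(2/\eps)^s$.
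\end{lemma}

\begin{proof}
Let $E$ be the span of the $z_n$. On $E$, put $\Sigma=N^{-1}\sum_nz_nz_n^*$ and $\tilde z_n=\Sigma^{-1/2}z_n$. Since $\operatorname{Tr}\Sigma\le1$, H\"older's inequality shows that $V=W\Sigma^\beta$ has $\|V\|_{S_2}\le1$. Moreover, $Wz_n=V\Sigma^{1/s}\tilde z_n$. Thus $\cV$ lies in the image of the unit ball under the map between Hilbert spaces
\[
T:S_2(E,H)\to(H^N,\|\cdot\|_c),\qquad TV=(\Lambda_nV\Sigma^{1/s}\tilde z_n)_n .
\]

We show that $\|T\|_{S_s}\le1$. By approximation, assume that each $\Lambda_n=U_n|\Lambda_n|$ has finite rank. After complexifying, define
\[
T_\zeta V=\big(U_n|\Lambda_n|^{s\zeta/2}\,V\,\Sigma^{\zeta/2}\tilde z_n\big)_n .
\]
If $\operatorname{Re}\zeta=0$, then $\|T_\zeta\|\le1$, because $N^{-1}\sum_n\tilde z_n\tilde z_n^*$ is the identity on $E$. If $\operatorname{Re}\zeta=1$, then $\|T_\zeta\|_{S_2}^2=N^{-1}\sum_n\|\Lambda_n\|_{S_s}^s\|z_n\|^2\le1$. The three lines theorem for Schatten classes \cite[Section III.13]{GK} gives $\|T_{2/s}\|_{S_s}\le1$, and $T_{2/s}=T$.

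Hence $\cV$ lies in an ellipsoid with semi-axes $j^{-1/s}$, $j\ge1$. For $\eps\ge1$ one ball covers it. For $\eps<1$, dropping the axes beyond $q=\lfloor(2/\eps)^s\rfloor$ costs at most $\eps/2$. The remaining axes are at least $\eps/2$. Comparing volumes, we cover what remains by at most $\prod_{j\le q}(6j^{-1/s}/\eps)\le\exp(2q)$ balls of radius $\eps/2$. The last inequality uses $\log q!\ge q\log q-q$ and $q\ge\frac12(2/\eps)^s$.
\end{proof}

Fix the sample and $\eps>0$. Put $\eps_\ell=\eps\,\kappa^{-(L-\ell)/(s+1)}/D$, and note that $\sum_{j=0}^{L-1}\kappa^{js/(s+1)}\le D$. Given weights $W_1,\dots,W_L$, choose approximating weights $W'_1,\dots,W'_L$ in order, and call their states $h'_\ell$. Once $h'_{\ell-1}$ is fixed, Lemma~\ref{lem:factor} provides a list of at most $\exp(2(4/\eps_\ell)^s)$ admissible weights, one of which satisfies $\|\Lambda_\ell(W_\ell-W'_\ell)h'_{\ell-1}\|_c\le\eps_\ell$. Then
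\[
\|h_\ell-h'_\ell\|_c\le\kappa\|h_{\ell-1}-h'_{\ell-1}\|_c+\eps_\ell,
\qquad\text{so}\qquad
\|h_L-h'_L\|_c\le\sum_\ell\kappa^{L-\ell}\eps_\ell\le\eps .
\]
The logarithm of the number of possible $h'_L$ is at most $\sum_\ell2(4/\eps_\ell)^s\le2(4/\eps)^sD^{s+1}$.

The loss is bounded by $4$ and is $4$-Lipschitz on $\BB$. Dudley's bound therefore gives, for every $\delta>0$,
\[
R_N(\cL\circ\cF)\le\frac C{\sqrt N}+C\delta+\frac{C_sD^{(s+1)/2}}{\sqrt N}\int_\delta^\infty\eps^{-s/2}\,d\eps .
\]
Choosing $\delta=D^{1+1/s}N^{-1/s}$ completes the proof.\qed

\section{Conclusion}

Schatten bounds on the data and on the weights make nonlinear reconstruction recursions learnable in infinite dimension. The optimal exponent is $\max\{2,p,r\}$, and it drops to $\max\{2,p\}$ when the steps are linear. Regularizing the weights therefore controls the rate of a learned Neumann series, but no Schatten constraint on them removes the cost of rectifying the measured response.

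Our lower bounds range over Schatten balls or classes of smoothing operators. We have not shown that the hard operators arise from wave speeds, and smaller physical families may be easier to learn. The results are also purely statistical. Unlike the convex program of \cite{TdHD}, empirical risk minimization over recursions is nonconvex, and we leave its computational cost open.

\end{document}
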